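\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\up}{\textnormal{up}}
\newcommand{\down}{\textnormal{down}}

\begin{document}

\title{A Short Proof of the Load Bounds for Coded Hierarchical Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical multi-task learning, $H$ relays hold overlapping sets of intermediate values and exchange them through a server. Hu, Li, Cheng and Wu gave uplink and downlink loads that are achievable for every topology. We give a short deterministic proof of their theorem. Each relay sends a coset of a subspace, the server sends a coset of a larger subspace, and one counting lemma bounds the lengths of both messages. The proof uses no rounds, random coefficients, rank computations or network coding theorems. The loads are attained with zero error when the bit length of an intermediate value is a multiple of $m$ and at least $m\log_2H$, where $m$ is a common denominator of the weights in their theorem. Some condition on the length is necessary, and all other lengths are handled with a bounded number of extra bits. The same argument lowers their downlink load to the optimal value for every topology. We also prove their lower bounds, their gap estimates and their optimality result for symmetric topologies by direct counting.
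\end{abstract}

\section{Introduction}
In distributed multi-task learning (MTL), every user trains its own model, and the update of each model depends on intermediate values (IVs) computed by all users \cite{smith}. Hu, Li, Cheng and Wu \cite{hu} studied a hierarchical system in which $K$ users reach a server through $H$ relays. A user may be heard by several relays, so the relays have side information that can be used for coding. The main theorem of \cite{hu}, its Theorem~1, gives a pair of relay--server loads that is achievable for an arbitrary topology.

The scheme of \cite{hu} runs in $H-1$ rounds. In each round the relays send random linear combinations of segments of IVs. The server cuts these into smaller segments and combines them at random again. Decodability is argued by comparing the numbers of equations and unknowns. To complete that argument, one must show that the two layers of random combinations together have full rank on the unknowns of every relay.

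We describe each message by its kernel instead of by its coefficients, and take every kernel to be maximal subject to decodability. Decoding then holds by construction, and only the message lengths remain to be bounded. The contributions are the following.

\begin{itemize}
\item We prove the main theorem of \cite{hu} by applying one elementary lemma first at the relays and then at the server. The whole proof is the part of Section~\ref{sec:scheme} that precedes Theorem~\ref{thm:upper}. As in \cite{hu}, an IV must split into the prescribed segments, and these must not be too short. We make the latter requirement explicit: segments of at least $\log_2H$ bits suffice.
\item Under the same condition, dropping the rounds gives the optimal downlink load for every topology, with no increase in the uplink load. We do not claim that the uplink load is optimal in general.
\item We derive the lower bounds of \cite{hu} from the pigeonhole principle. This replaces an entropy calculation and a converse lemma for MapReduce taken from \cite{yu}. The gap estimates and the optimality for symmetric topologies follow in a few lines.
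\end{itemize}

\emph{Related Works:} The model, the load formulas and the idea of sharing each IV among the relays that hear it are from \cite{hu}. Cheng, Wang, Zhang and Wu \cite{cheng} later attained both lower bounds under a condition on the data placement, using a matrix decomposition, MDS matrices and Hall's theorem. Where that condition holds, their uplink load can be smaller than the one proved here. Their theorem does not cover arbitrary topologies.

The exchange problem itself is older. Wyner, Wolf and Willems \cite{www} studied the exchange of correlated sources through a satellite by cascaded Slepian--Wolf binning; see also \cite[Theorem~1]{timo}. For long blocks and vanishing error probability, these results already determine the optimal loads, so the optimal downlink value is not new in that sense. When the nodes broadcast to each other without a server, the problem is cooperative data exchange \cite{rouayheb}. Courtade and Wesel \cite{courtade} showed that the cut-set conditions are then sufficient, by a reduction to the max-flow min-cut theorem of network coding. Our lower bounds are instances of those conditions. One could also reach the loads of \cite{hu} along these lines, by checking all cuts and invoking a general coding theorem. The proof below needs neither step.

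Our tools are classical. Lemma~\ref{lem} is a form of the fact that a few subspaces of equal dimension have a common complement (see \cite{gruica} for this topic). Its dual form, in which one sender serves several receivers with side information, appears in the proof of \cite[Lemma~2]{rouayheb} and rests on the method of \cite{jaggi}. We prove it by the Gilbert--Varshamov argument that a maximal packing is a covering \cite{gilbert,varshamov}. Sending cosets to a receiver with side information goes back to Wyner \cite{wyner}, and nested linear codes are a standard device \cite{zamir}. What we add is the observation that the relays' kernels can be summed and then enlarged to the server's kernel, so that this lemma alone proves the theorem.

Section~\ref{sec:model} gives the model and the loads to be achieved, and Section~\ref{sec:example} works through a small case. Section~\ref{sec:scheme} contains the scheme and the results, and Section~\ref{sec:conclusion} concludes. The lower bounds and their consequences are proved in the appendices.

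\emph{Notations:} We write $[a]=\{1,\ldots,a\}$, and $\F_q$ is the field with $q$ elements. For vector spaces $C\subseteq D$, the quotient $D/C$ is the space of cosets $\bx+C$ with $\bx\in D$.

\section{System Model and Problem Definition}\label{sec:model}

\subsection{System Model}

\subsubsection{Network Topology}
Relay $i\in[H]$ is connected to the server and to a set $\cN_i\subsetneq[K]$ of users. These sets cover $[K]$, so $H\ge2$. Let $\cI_z$ be the set of users connected to exactly $z$ relays. The average user connectivity $r$ is defined by
\begin{equation}\label{eq:r}
rK=\sum_{i=1}^H|\cN_i|=\sum_{z=1}^Hz|\cI_z|.
\end{equation}

\subsubsection{Learning Model}
In one iteration, user $k$ computes an IV $\bv_k$ of $V$ bits and sends it to its relays. Every relay must learn $\bv=(\bv_1,\ldots,\bv_K)$. The relays then compute the updated models and return them to the users. As in \cite{hu}, the transmissions between users and relays are uncoded, and only those between the relays and the server are studied.

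\subsubsection{Communication Model}
Relay $i$ sends the server a message $X_i$ of $T_i\ge0$ bits, which is a function of $(\bv_k:k\in\cN_i)$. The server broadcasts a message $X_0$ of $T_0$ bits, which is a function of $(X_1,\ldots,X_H)$. For every value of $\bv$, each relay $j$ must recover $\bv$ from $X_0$ and $(\bv_k:k\in\cN_j)$.

\begin{Definition}[Communication Loads]
The loads of a scheme are $L_\up=\frac1V\sum_{i=1}^HT_i$ and $L_\down=T_0/V$. A pair of numbers is \emph{achievable} if some scheme has loads no larger than these numbers. The infima of the two loads over all $V$ and all schemes are denoted by $L_\up^*$ and $L_\down^*$.
\end{Definition}

\subsection{Problem Definition}
For $i\in[H]$ and $z\in[H-1]$, put
\begin{equation}\label{eq:n}
n_i^z=|\cN_i\cap\cI_z|-\min_{j\in[H]}|\cN_i\cap\cN_j\cap\cI_z|
=\max_{j\in[H]}|(\cN_i\setminus\cN_j)\cap\cI_z|.
\end{equation}
A family $\alpha$ of weights $\alpha_i^z\in[0,1]$ is \emph{feasible} if
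\begin{equation}\label{eq:feasible}
\sum_{i:\,k\in\cN_i}\alpha_i^z\ge1\qquad\text{for all }z\in[H-1]\text{ and }k\in\cI_z.
\end{equation}
Define
\begin{equation}\label{eq:target}
\bar L_\up(\alpha)=\sum_{z=1}^{H-1}\sum_{i=1}^H\alpha_i^zn_i^z,
\qquad
\bar L_\down=K-\sum_{z=1}^{H-1}\min_{i\in[H]}|\cN_i\cap\cI_z|,
\end{equation}
and let $\bar L_\up$ be the minimum of $\bar L_\up(\alpha)$ over feasible $\alpha$. This linear program has integer data, so it has a rational minimizer. The main theorem of \cite{hu} states that $(\bar L_\up,\bar L_\down)$ is achievable.

The program displayed in \cite{hu} imposes \eqref{eq:feasible} for all $k\in[K]$, whereas the example and the gap proof there impose it for $k\in\cI_z$. We treat every rational $\alpha$ satisfying the weaker constraint \eqref{eq:feasible}, so Theorem~\ref{thm:upper} covers both readings.

\section{A Motivating Example}\label{sec:example}
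Let $K=H=3$ and $\cN_i=[3]\setminus\{i\}$, and let $V$ be even. Split each IV into halves, $\bv_k=(a_k,b_k)$. Indices are read modulo $3$, and addition is bitwise.

\textbf{Uplink Communication:} As in \cite[Example~5]{courtade}, each relay adds two halves: relay $i$ sends $X_i=a_{i+1}+b_{i+2}$.

\textbf{Downlink Communication:} The server sends $X_0=(X_1+X_2,\,X_2+X_3)$. Relay $j$ knows $X_j$, so it finds all three uplink messages. It then reads $a_j$ from $X_{j-1}$ and $b_j$ from $X_{j+1}$. The loads are $(3/2,1)$.

Consider what these messages leave undetermined. Relay $i$ reveals its pair $(a_{i+1},b_{i+2})$ modulo the subspace $C_i$ of pairs with equal entries. The server therefore knows $\bv$ modulo $C_1\oplus C_2\oplus C_3$. It reveals $\bv$ modulo the larger subspace $C$ on which $X_1=X_2=X_3$. Decoding succeeds because no nonzero vector of $C$ vanishes on all the IVs of any one relay. The general scheme uses subspaces that are maximal with this property.

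\section{The Proposed Coded Scheme}\label{sec:scheme}
Fix a rational feasible $\alpha$ and a positive integer $m$ such that all $m\alpha_i^z$ are integers. Suppose that
\begin{equation}\label{eq:V}
m\text{ divides }V\qquad\text{and}\qquad q:=2^{V/m}\ge H.
\end{equation}
Regard each IV as $m$ symbols of $\F_q$, so that $\bv$ lies in $E=\F_q^{Km}$ and each transmitted symbol contributes $1/m$ to the load. For $j\in[H]$, let
\[
U_j=\{\bu\in E:\ \bu_k=0\text{ for all }k\in\cN_j\}.
\]
Call a subspace $C\subseteq E$ \emph{admissible} if $C\cap U_j=\{0\}$ for every $j$. For such a $C$, relay $j$ can recover $\bv$ from the coset $\bv+C$ and its own IVs, because any two candidates differ by an element of $C\cap U_j$. The zero subspace is admissible, so every subspace of $E$ has an admissible subspace that is maximal under inclusion.

\begin{lemma}\label{lem}
Let $q\ge H$. If $C$ is a maximal admissible subspace of a subspace $D\subseteq E$, then
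\[
\dim(D/C)\le d:=\max_{j\in[H]}\dim(D\cap U_j).
\]
\end{lemma}

\begin{IEEEproof}
Let $\bx\in D\setminus C$. By maximality, $C+\F_q\bx$ contains a nonzero $\bu\in D\cap U_j$ for some $j$. Since $\bu\notin C$, we have $\bx\in C+\F_q\bu$. Thus the images of the $H$ spaces $D\cap U_j$ cover $D/C$. Each image has at most $q^d$ elements and they all contain $0$, so $|D/C|<Hq^d\le q^{d+1}$.
\end{IEEEproof}

\textbf{Uplink Communication:} Assign each of the $m$ symbols of $\bv_k$ to one relay connected to user $k$. When $k\in\cI_z$ with $z<H$, give relay $i$ at most $m\alpha_i^z$ of them, which \eqref{eq:feasible} permits. Let $E_i\subseteq E$ consist of the vectors supported on the positions assigned to relay $i$. Then $E=E_1\oplus\cdots\oplus E_H$, and relay $i$ knows the component $\bv^{(i)}$ of $\bv$ in $E_i$.

Choose a maximal admissible subspace $C_i$ of $E_i$. Relay $i$ sends
\[
X_i=\bv^{(i)}+C_i\in E_i/C_i.
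\]
The dimension of $E_i\cap U_j$ is the number of symbols assigned to relay $i$ from users in $\cN_i\setminus\cN_j$, and none of these users is in $\cI_H$. Hence Lemma~\ref{lem} and \eqref{eq:n} give
\begin{equation}\label{eq:up}
\dim(E_i/C_i)\le m\sum_{z=1}^{H-1}\alpha_i^zn_i^z.
\end{equation}

\textbf{Downlink Communication:} The sum $C_1\oplus\cdots\oplus C_H$ is admissible. Indeed, if one of its vectors lies in the coordinate subspace $U_j$, then for each $i$ its component in $E_i$ lies in $C_i\cap U_j=\{0\}$. Enlarge this sum to a maximal admissible subspace $C$ of $E$. Since $C$ contains every $C_i$, the server can add the received cosets and broadcast
\[
X_0=X_1+\cdots+X_H+C=\bv+C\in E/C.
\]
Every relay recovers $\bv$, because $C$ is admissible. Lemma~\ref{lem} gives
\begin{equation}\label{eq:down}
\dim(E/C)\le\max_{j\in[H]}\dim U_j=m\Big(K-\min_{j\in[H]}|\cN_j|\Big).
\end{equation}

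Sum \eqref{eq:up} over $i$, and divide this sum and \eqref{eq:down} by $m$. Since $\sum_z\min_i|\cN_i\cap\cI_z|\le\min_i|\cN_i|$, we have proved the following theorem.

\begin{theorem}\label{thm:upper}
For any topology, let $\alpha$ be rational and feasible, with common denominator $m$. If $V$ is a multiple of $m$ and $V\ge m\log_2H$, then there is a linear zero-error scheme with
\begin{subequations}
\begin{align}
L_\up&\le\sum_{z=1}^{H-1}\sum_{i=1}^H\alpha_i^z\Big(|\cN_i\cap\cI_z|-\min_{j\in[H]}|\cN_i\cap\cN_j\cap\cI_z|\Big),\\
L_\down&\le K-\min_{i\in[H]}|\cN_i|\le K-\sum_{z=1}^{H-1}\min_{i\in[H]}|\cN_i\cap\cI_z|.
\end{align}
\end{subequations}
Taking $\alpha$ to be a rational minimizer shows that $(\bar L_\up,\bar L_\down)$ is achievable.
\end{theorem}

\begin{Remark}[The length of the IVs]
No condition on $V$ is stated in \cite[Theorem~1]{hu}. Its scheme needs the same divisibility in order to form the segments, and it tacitly relies on a large field. An arbitrary $V$ can be made to satisfy \eqref{eq:V} by appending at most $m\lceil\log_2H\rceil$ zeros to each IV. The number of extra transmitted bits is then bounded independently of $V$.

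The size condition cannot simply be omitted. Take $K=4$ and $H=6$, with one relay for each pair of users. Then $\cI_3=[4]$, all $n_i^3=2$, and $\bar L_\down=2$. Summing \eqref{eq:feasible} over the users gives $\sum_i\alpha_i^3\ge2$. It is therefore optimal to put weight $1$ on two disjoint pairs, which allows $m=1$. Now let $V=1$. Two words of $\{0,1\}^4$ that produce the same $X_0$ cannot agree in two positions. The pairwise Hamming distances of three such words would sum to at least $9$, yet each position contributes at most $2$ to that sum. So $X_0$ takes at least $8$ values, and every scheme has $L_\down\ge3$.
\end{Remark}

\begin{Remark}[Other assignments]
Any assignment of symbols to connected relays gives a valid scheme, and this freedom can reduce the uplink load. The example in \cite[Section~III]{hu} has
\begin{gather*}
\cN_1=\{1,3,5,6,8,9,10\},\quad\cN_2=\{1,2,3,4,10\},\quad\cN_3=\{2,4,5\},\\
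\cN_4=\{6,7,9,10\},\quad\cN_5=\{1,2,6,7,8\},
\end{gather*}
and the loads obtained there are $(8.5,7)$. Assign the whole IVs of the triples $\{3,5,6\}$, $\{1,4,10\}$ and $\{2,7,8\}$ to relays $1$, $2$ and $5$, respectively. Each triple meets every $\cN_j$, so the vectors that are constant on it and zero elsewhere form an admissible subspace. Each of these three relays thus sends only two differences of IVs. Relay $4$ sends $\bv_9$, and the server forwards everything. The loads are $(7,7)$, which is optimal by the next theorem because $|\cN_3|=3$.
\end{Remark}

The next three statements contain Theorem~2, Corollary~1 and Theorem~3 of \cite{hu}.

\begin{theorem}\label{thm:lower}
For every topology and every $V$, every scheme satisfies
\begin{subequations}
\begin{align}
L_\up&\ge\frac{HK-\sum_{z=1}^Hz|\cI_z|}{H-1}=\frac{K(H-r)}{H-1},\label{eq:lowerA}\\
\min\{L_\up,L_\down\}&\ge K-\min_{i\in[H]}|\cN_i|.\label{eq:lowerB}
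\end{align}
\end{subequations}
\end{theorem}

\begin{IEEEproof}
The counting argument is given in Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{Corollary}\label{cor:gap}
For every topology, $L_\down^*=K-\min_i|\cN_i|$. Moreover,
\begin{subequations}
\begin{align}
\bar L_\up-L_\up^*&\le\min_{i\in[H]}|\cN_i|-\sum_{z=1}^{H-1}\sum_{i=1}^H\frac1z\min_{j\in[H]}|\cN_i\cap\cN_j\cap\cI_z|,\label{eq:gapA}\\
\bar L_\down-L_\down^*&=\min_{i\in[H]}|\cN_i|-\sum_{z=1}^{H-1}\min_{i\in[H]}|\cN_i\cap\cI_z|.\label{eq:gapB}
\end{align}
\end{subequations}
In particular, neither gap exceeds $\min_i|\cN_i|$.
\end{Corollary}

\begin{IEEEproof}
The two theorems are combined in Appendix~\ref{app:gap}.
\end{IEEEproof}

Call a topology \emph{symmetric} if the number of users whose set of relays is exactly $\mathcal T\subseteq[H]$ depends only on $|\mathcal T|$. If $r\in[H-1]$ and $\binom Hr$ divides $K$, we obtain a symmetric topology with average connectivity $r$ by attaching $K/\binom Hr$ users to each $r$-subset of relays. This is the design used in \cite{hu}, under the same divisibility assumption.

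\begin{theorem}\label{thm:sym}
For a symmetric topology with average user connectivity $r$,
\begin{equation}\label{eq:sym}
(L_\up^*,L_\down^*)=\left(\frac{K(H-r)}{H-1},\ K-\frac{rK}{H}\right).
\end{equation}
One scheme attains both values whenever \eqref{eq:V} holds with $m$ a common multiple of those $z<H$ for which $\cI_z\ne\emptyset$. No topology with the same $K$, $H$ and $r$ admits a smaller value of either load.
\end{theorem}

\begin{IEEEproof}
The loads are evaluated in Appendix~\ref{app:sym}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The achievability theorem of \cite{hu} follows from two facts. A maximal admissible subspace has small codimension when $q\ge H$, and admissible subspaces on disjoint sets of coordinates have an admissible sum. For IV lengths satisfying \eqref{eq:V}, they give a deterministic zero-error scheme with at most the uplink load of \cite{hu} and with the optimal downlink load. The other bounds of \cite{hu} need only counting.

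\appendices
\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix a relay $j$ and the IVs of its users. This also fixes $X_j$. Since relay $j$ decodes, the $2^{V(K-|\cN_j|)}$ choices of the remaining IVs give distinct messages $X_0$, and hence distinct tuples $(X_i:i\in[H]\setminus\{j\})$. Therefore
\[
T_0\ge V(K-|\cN_j|)\qquad\text{and}\qquad\sum_{i\in[H]\setminus\{j\}}T_i\ge V(K-|\cN_j|).
\]
Choosing $j$ with $|\cN_j|$ smallest gives \eqref{eq:lowerB}. Summing the second inequality over $j$ and using \eqref{eq:r} gives $(H-1)L_\up\ge HK-rK$, which is \eqref{eq:lowerA}.

\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
Theorem~\ref{thm:upper} and \eqref{eq:lowerB} give the value of $L_\down^*$, and hence \eqref{eq:gapB}. The weights $\alpha_i^z=1/z$ are feasible, and $\sum_i|\cN_i\cap\cI_z|=z|\cI_z|$. Thus
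\[
\bar L_\up\le K-\sum_{z=1}^{H-1}\sum_{i=1}^H\frac1z\min_{j\in[H]}|\cN_i\cap\cN_j\cap\cI_z|.
\]
Together with $L_\up^*\ge K-\min_i|\cN_i|$, this gives \eqref{eq:gapA}.

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
Every topology has $\min_i|\cN_i|\le rK/H$ by \eqref{eq:r}. So Theorem~\ref{thm:lower} shows that neither load can be below its value in \eqref{eq:sym}.

In a symmetric topology, $|\cN_i|=rK/H$ for all $i$. For $i\ne j$, the proportion of $z$-subsets of $[H]$ that contain $i$ and omit $j$ is $\frac zH\cdot\frac{H-z}{H-1}$. Hence
\[
n_i^z=|\cI_z|\,\frac{z(H-z)}{H(H-1)}.
\]
Apply Theorem~\ref{thm:upper} with $\alpha_i^z=1/z$ when $\cI_z\ne\emptyset$ and $\alpha_i^z=0$ otherwise. The resulting scheme has
\[
L_\up\le\sum_{z=1}^{H-1}|\cI_z|\,\frac{H-z}{H-1}=\frac{K(H-r)}{H-1}
\qquad\text{and}\qquad
L_\down\le K-\frac{rK}{H},
\]
which match the lower bounds.

\end{document}
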